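# Simple Regret in Contextual Logistic Bandits with $K$ Actions and $N$ Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the second-order term in the simple regret of $d$-dimensional stochastic contextual logistic bandits. This term involves a power of $\kappa\asymp e^S$, where $S$ bounds the norm of the parameter. We determine the best power when each context offers at most $K$ actions, accessed through $N\le K$ linear optimization calls per round. It is
$$\alpha=\left(1+\sqrt{\frac{1-N^{-2/d}}{1-K^{-2/d}}}\right)^{-1}.$$
Precisely, suppose that $S\to\infty$, $\log d=o(S)$, $S=o(\min\{d,\log K\})$ and $N\ge d^5$. Then reaching a small constant expected simple regret takes $\kappa^{\alpha+o(1)}$ rounds. If also $\log K=o(d)$, a budget of $K^\rho$ calls gives the exponent $1/(1+\sqrt\rho)$. For large $S$, $d\ge S^2\log(\kappa d)$, $K\ge e^d$ and $N\ge\max\{e^{5d/S^2},20\log T\}$, we obtain the whole minimax rate after $T$ rounds, $\min\{1,\,d/\sqrt T+d^2\kappa^\alpha/T\}$, up to factors polynomial in $S$ and $\log T$. Our bounds count oracle calls and do not restrict other computation.

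## 1 Introduction

We study stochastic contextual logistic bandits in which only the final policy is evaluated. For $T$ rounds, a learner receives a random context, chooses an action $a\in\mathbb R^d$, and observes a binary reward with log-odds $\langle a,\theta_*\rangle$. It must then act well on a fresh context.

Liu et al. (2026a) gave two algorithms for this problem, MULog and THATS. Their leading terms, $\tilde O(d/\sqrt T)$ and $\tilde O(d^{3/2}/\sqrt T)$, do not involve the curvature constant $\kappa$. Their $1/T$ terms contain $\kappa^3$ and $\kappa^5$ respectively. Both algorithms maximize a nonlinear score over the action set, which for a finite set is done by visiting every action. The authors close by asking whether this cost can be reduced for large structured sets.

The standard model for such sets is a linear optimization oracle, which is already needed to run the greedy policy that both algorithms return. For linear bandits with a fixed action set, one call per round suffices for minimax expected regret (Gopalan, 2026). We show that the logistic case has a continuous trade-off between the number of calls and the power of $\kappa$, and we find this trade-off. In the regime of Corollary 1, with $\log K=o(d)$, it reads:

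| Calls per round | $K^{o(1)}$ | $K^{1/9}$ | $K^{1/4}$ | $K^{\rho}$ | $K$ |
|---|---|---|---|---|---|
| Optimal power of $\kappa$ | $1$ | $3/4$ | $2/3$ | $1/(1+\sqrt\rho)$ | $1/2$ |

To our knowledge, the best earlier worst-case second-order term is linear in $\kappa$, even with unrestricted access to the actions. It follows by online-to-batch conversion from Faury et al. (2020), Abeille et al. (2021) or Lee et al. (2024). Dong et al. (2019) and Jun et al. (2021) showed that some exponential cost is unavoidable. A revised version of the source paper (Liu et al., 2026b) proves a lower bound on the leading term. None of these works relates the power of $\kappa$ to an oracle budget.

The proof has three parts. First, we hide one good action behind many uninformative ones, at a depth set by $N$ and $K$. Second, we show that optimism within a factor $c$, centered at the minimum-norm point of the confidence set, costs only $\kappa^{1/(1+c)}$. Third, we obtain the best possible $c$ from $N$ calls. Since $c$ enters an exponent, we cannot afford to lose a constant factor in it. We avoid such a loss by sampling queries from a nearest-neighbor density estimate of the directions that remain unexamined.

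## 2 Preliminaries

This section fixes the notation, the oracle model and the confidence sets.

### 2.1 Notation

We write $\mathbb B_d(r)$ for the Euclidean ball, $\mathbb S^{d-1}$ for the unit sphere and $\sigma$ for its uniform distribution. The closed cap with center $q$ and angular radius $\varphi$ is $\mathrm{Cap}(q,\varphi)$, and $F(\varphi)$ is its measure. Let $\psi(z)=\log(1+e^z)$ and $\mu=\dot\psi$. We often use
$$\dot\mu(x)\le e^{|x-z|}\dot\mu(z),\qquad \tfrac14e^{-|z|}\le\dot\mu(z)\le e^{-|z|}.$$
The letter $C$ denotes universal constants that may change between occurrences.

### 2.2 Problem Setup

An instance consists of a context distribution, a parameter $\theta_*\in\mathbb B_d(S)$, and, for each context $s$, a nonempty finite set $\mathcal A(s)\subset\mathbb B_d(1)$ with an oracle. We require $|\mathcal A(s)|\le K$, where $K=\infty$ imposes no bound. Given $q\in\mathbb R^d$, the oracle returns a maximizer of $\langle a,q\rangle$ over $\mathcal A(s)$.

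The learner knows $d,S,K,N,T$ and may randomize. In round $t$ it sees an independent context $s_t$ and makes at most $N$ adaptive calls, where $N\le K$ is finite. It plays an action $A_t$ that the oracle has returned for this context, and observes $X_t\sim\mathrm{Bernoulli}(\mu(\langle A_t,\theta_*\rangle))$.

Round $T+1$ is the test, and the final policy has the same budget of calls. The minimax expected simple regret is
$$\mathfrak R^*=\inf_{\text{learner}}\ \sup_{\text{instance}}\ \mathbb E\Big[\max_{a\in\mathcal A(s_{T+1})}\mu(\langle a,\theta_*\rangle)-\mu(\langle A_{T+1},\theta_*\rangle)\Big].$$
We set $\kappa=1/\dot\mu(S)\in[e^S,4e^S]$. This is the constant of Liu et al. (2026a) whenever some action has unit norm.

Let $f(x)=\sqrt{1-e^{-2x}}$, with $f(\infty)=1$, and define
$$\omega(M)=f\Big(\frac{\log M}{d}\Big),\qquad c_*=\frac{\omega(N)}{\omega(K)},\qquad \alpha=\frac1{1+c_*},\qquad D=\min\{d,\log K\}.$$
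Roughly, $\omega(M)$ is the largest correlation that $M$ random unit vectors achieve with a fixed one. A parameter $\epsilon$ sets the accuracy of our exponents.

**Assumption 1.** *For a sufficiently small universal constant $\epsilon_0$, we have $1/S\le\epsilon\le\epsilon_0$ and $\ell:=\epsilon^2D\ge\log(\kappa d)$.*

In particular, $S$, $\ell$ and $d$ may be taken larger than any fixed constant.

### 2.3 Logistic Regression

Let $L=\log(3ST)$ and $\beta=3dL$. Define the loss and the confidence sets by
$$\mathcal L_t(\theta)=\sum_{i<t}\big(\psi(\langle A_i,\theta\rangle)-X_i\langle A_i,\theta\rangle\big),$$
$$\mathcal W_t=\Big\{\theta\in\mathbb B_d(S):\ \mathcal L_i(\theta)-\min_{\mathbb B_d(S)}\mathcal L_i\le\beta\ \text{ for all } i\le t\Big\}.$$
As in MULog, these sets are convex and decreasing. Put $z_i=\langle A_i,\theta_*\rangle$, and let $V(x,z)$ be the maximum of $\dot\mu$ between $x$ and $z$. The next lemma is an instance of the likelihood argument of Zhang (2006).

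**Lemma 1.** *With probability at least $1-1/T$, for all $t\le T$ we have $\theta_*\in\mathcal W_t$, and every $\theta\in\mathcal W_t$ satisfies*
$$\sum_{i<t}V(\langle A_i,\theta\rangle,z_i)\min\{1,\langle A_i,\theta-\theta_*\rangle^2\}\le44\beta.\tag{1}$$

## 3 Algorithms and Results

We begin with the lower bound, whose geometry explains the exponent, and then give the algorithm. The lemmas and theorems are proved in the appendix.

### 3.1 Hiding an Action: The Lower Bound

Let $k=d-1$. By Lemma 8 there is a finite set $\mathcal V\subset\mathbb S^{k-1}$ with $|\mathcal V|\le K-2$ such that
$$\max_{v\in\mathcal V}\langle v,y\rangle\ge\chi\|y\|\quad\text{for all }y,\qquad\text{where }\chi=(1-C\epsilon)\omega(K).\tag{2}$$
For $T\le\kappa^2d^2$, define
$$\tau=f\Big(\frac{\log(N(T+1))+\ell}{d-2}\Big),\quad \zeta=\frac\tau\chi,\quad\bar\zeta=\zeta+3\epsilon,\quad h=\frac1{\sqrt{1+\bar\zeta}},\quad r=h\sqrt{\bar\zeta}.$$
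Then $r^2+h^2=1$, and Lemma 6 gives $\bar\zeta\le c_*+C\epsilon\le2$. For nonzero $u\in\mathbb B_k(1)$, write $\hat u=u/\|u\|$ and set
$$\theta_u=S(ru,-h),\qquad \mathcal A_0=\{0\}\cup\{(rv,h):v\in\mathcal V\},\qquad a_u=\tfrac12\big(h\hat u,\ r\zeta/\bar\zeta\big).$$
The hard context offers $\mathcal A_0\cup\{a_u\}$. The extra action beats the zero action, but only a query correlated with $u$ can find it.

**Lemma 2.** *If $\|u\|\ge1-\epsilon$, then $\langle a_u,\theta_u\rangle\ge1/9$. If a query $q=(y,x)\in\mathbb R^k\times\mathbb R$ satisfies $\langle y,\hat u\rangle\le\tau\|y\|$, then $\langle a_u,q\rangle\le\max_{a\in\mathcal A_0}\langle a,q\rangle$.*

The learner must therefore learn about $u$ from the actions $(rv,h)$. Their logits are typically near $-Sh^2\approx-\alpha S$, so they are rewarded with probability about $\kappa^{-\alpha}$.

**Theorem 1** (Lower Bound). *Under Assumption 1, for all $T\ge1$ and $1\le N\le K$,*
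$$\mathfrak R^*\ge\frac1C\min\left\{1,\ \sqrt{\frac{dD}{T+d^2}}+\frac{dD\,\kappa^{\alpha-C\epsilon}}{S^4T}\right\}.$$

### 3.2 Covering the Sphere: A Randomized Algorithm

**CapCover: Approximate Optimism from $N$ Calls** Fix $m\in\mathbb R^d$, a positive definite matrix $P$, and a vector $e$ that has unit norm or is zero. Define
$$x^0=x-\langle x,e\rangle e,\qquad x^+=x^0+\max\{0,\langle x,e\rangle\}e,\qquad U(a)=\|(Pa)^+\|.$$
Thus $U$ is the support function of $\{Px:\|x\|\le1,\ \langle x,e\rangle\ge0\}$. We want to maximize $\langle a,m\rangle+U(a)$ approximately.

The obvious method draws $N$ uniform perturbations. A union bound over all pairs of queries and actions then gives the ratio $\omega(N)/\omega(NK)$, which falls short of $c_*$. The difficulty is that the few queries aligned with the best action may also be aligned with a large cluster of other actions.

We instead keep a set $\mathcal Y\subset\mathbb S^{d-1}$ of unexamined directions. For $n>1$, let
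$$R(q)=\min\big\{\varphi:\sigma(\mathcal Y\cap\mathrm{Cap}(q,\varphi))=\sigma(\mathcal Y)/n\big\},\qquad Z(q)=\frac1{nF(R(q))}.\tag{3}$$
The function $Z$ is the population version of the nearest-neighbor density estimate of Loftsgaarden & Quesenberry (1965). It need not integrate to one, but it has enough mass in every dimension.

**Lemma 3.** *Whenever $\sigma(\mathcal Y)>0$, we have $\int Z\,d\sigma\ge1/2$.*

The subroutine uses the constants
$$x_0=f\Big(\frac{\log(4d^2K)}{d-3}\Big),\qquad y_0=\Big(1-\frac1d\Big)f\Big(\frac{\log(N/d^4)}{d-1}\Big),$$
$$c_0=\frac{y_0}{x_0},\qquad c=\Big(1-\frac1d\Big)c_0,\qquad n=\frac{8d}{(1-y_0^2)^{(d-1)/2}}.$$

> **Algorithm 1** CapCover$(m,P,e)$
> 1. Set $\mathcal Y=\mathbb S^{d-1}$. Repeat steps 2–4 for $\lfloor N/2\rfloor$ trials.
> 2. Compute (3). Draw $q$ with $\sigma$-density proportional to $Z\,\mathbf 1\{Z\ge1/4\}$. Set $\lambda=1/\big((1-1/d)\cos R(q)\big)$.
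> 3. Call the oracle at $m+\lambda Pq^+$ and at $m+\lambda Pq^0$. Let $b$ be the answer to the call with the larger optimal value.
> 4. If $\langle(Pb)^+,q^+\rangle\le U(b)\cos R(q)/c_0$, *accept* the trial and remove $\mathrm{Cap}(q,R(q))$ from $\mathcal Y$.
> 5. Among all answers $b$, return one that maximizes $\langle b,m\rangle+U(b)/c$.

**Lemma 4.** *Let Assumption 1 hold and let $d^5\le N\le K$. Then $\max\{c_*/10,\ c_*-C\epsilon\}\le c\le1$. For every finite action set $\mathcal A$ with $|\mathcal A|\le K$, with probability at least $1-e^{-N/20}$, the output $b$ satisfies*
$$\langle b,m\rangle+U(b)/c\ \ge\ \max_{a\in\mathcal A}\{\langle a,m\rangle+U(a)\}.\tag{4}$$

**MinNormLog: Centering at the Shortest Plausible Parameter** Let $m_t$ be the minimum-norm point of $\mathcal W_t$, or zero if that set is empty. With $\gamma=176S^2\beta$, define
$$G_t=I+\frac1\gamma\sum_{i<t}\dot\mu(\langle A_i,m_t\rangle)A_iA_i^\top,$$
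$$\mathcal E_t=\{v:\ v^\top G_tv\le S^2+1-\|m_t\|^2,\ \langle v,m_t\rangle\ge0\}.$$
The support function $U_t$ of $\mathcal E_t$ has the form required by CapCover. The corresponding inputs are $P_t=(S^2+1-\|m_t\|^2)^{1/2}G_t^{-1/2}$ and $e_t=P_tm_t/\|P_tm_t\|$, with $e_t=0$ if $m_t=0$.

> **Algorithm 2** MinNormLog
> 1. For $t=1,\dots,T$, run CapCover$(m_t,P_t,e_t)$ on $\mathcal A(s_t)$ and play its output.
> 2. Draw $t$ uniformly from $\{1,\dots,T\}$. Return the policy that runs CapCover$(m_t,P_t,e_t)$ on the new context.

Along $m_t$, the set $\mathcal E_t$ extends only away from the origin, and its radius shrinks as $\|m_t\|$ grows. An action with a very negative prediction therefore cannot have a large bonus.

**Lemma 5.** *If $\|b\|\le1$ and $\langle b,m_t\rangle\le0$, then $U_t(b)\le\langle b,m_t\rangle+S+1$.*

Consequently, an action with $\langle b,m_t\rangle+U_t(b)/c\ge0$ has predicted logit at least $-(S+1)/(1+c)$. This is the depth that appeared in the lower bound.

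**Theorem 2** (MinNormLog Simple Regret Bound). *Let Assumption 1 hold and let $\max\{d^5,20\log T\}\le N\le K$. On every instance, the expected simple regret of Algorithm 2 is at most*
$$C\left(\frac{S^2dL}{c_*\sqrt T}+\frac{S^4d^2L^2\,\kappa^{\alpha+C\epsilon}}{c_*^2\,T}\right).$$

### 3.3 The Resulting Trade-off

**Corollary 1.** *Fix a sufficiently small $\delta>0$. Suppose that $S\to\infty$, $\log d=o(S)$, $S=o(\min\{d,\log K\})$ and $d^5\le N\le K$. The smallest $T$ with $\mathfrak R^*\le\delta$ is $\kappa^{\alpha+o(1)}$. If also $\log K=o(d)$ and $\log N/\log K\to\rho$, then $\alpha\to1/(1+\sqrt\rho)$.*

*Proof.* Take $\epsilon=\max\{1/S,\sqrt{\log(\kappa d)/D}\}$, which tends to zero. Since $1/c_*\le C\sqrt d$, all prefactors in both theorems are $\kappa^{o(1)}$ for $T\le\kappa^2$. For such $T$ we also have $20\log T\le d^5$. The last claim follows from $f(x)\sim\sqrt{2x}$ as $x\to0$. ∎

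**Corollary 2.** *Suppose that $S\ge1/\epsilon_0$, $d\ge S^2\log(\kappa d)$, $K\ge e^d$ and $\max\{e^{5d/S^2},20\log T\}\le N\le K$. Up to factors polynomial in $S$ and $\log T$,*
$$\mathfrak R^*\asymp\min\Big\{1,\ \frac d{\sqrt T}+\frac{d^2\kappa^\alpha}T\Big\}.$$

*Proof.* Take $\epsilon=1/S$. Then $\kappa^{C\epsilon}=O(1)$, $D=d$, $N\ge d^5$ and $c_*\ge1/S$. ∎

**Connection and difference to Liu et al. (2026a)** MULog and THATS inspect the whole action set, so Theorem 1 does not apply to them. It applies to every attempt to replace that inspection by $N$ linear optimizations. Theorem 2 lowers their powers of $\kappa$, but it holds in expectation for a randomized policy, whereas their guarantees hold with high probability for a greedy one.

## 4 Conclusions

For sufficiently large action sets and dimension, we determined the power of $\kappa$ in the simple regret as a function of the number of actions and oracle calls. Two questions remain. Outside Corollary 2, the dimension factors in our two second-order terms differ by about $d/\min\{d,\log N\}$, and we have not closed this gap. We also do not know how to perform the sampling step of CapCover in time polynomial in $N$ and $d$.

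## A More Related Work

Hiding a point behind a ball is a classical way to obtain oracle lower bounds. Brieden et al. (2001) show that the radius of a general convex body can be approximated only within order $\sqrt{d/\log d}$ with polynomially many calls. Lemma 4 addresses the analogous problem for $K$ points, where the constant matters. That worst-case sets cost no more than random ones is reminiscent of data-dependent hashing (Andoni & Razenshteyn, 2015).

Our visible actions resemble the hard logistic instances of Dong et al. (2019), Jun et al. (2021) and Bakhtiari et al. (2025). The level $-S/2$ already appears in the eluder dimension lower bound of the last paper. Rajaraman et al. (2023) use mutual information to bound the initial learning cost of ridge bandits. Inflating perturbations to obtain optimism is standard for Thompson sampling (Abeille & Lazaric, 2017). The minimum-norm progress argument in Appendix D comes from online maximum-margin classification (Li & Long, 2002).

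## B Proof of the Lower Bound (Theorem 1)

### B.1 Proof of Lemma 2

If $\|u\|\ge1-\epsilon$, then $\bar\zeta\|u\|-\zeta\ge3\epsilon-\bar\zeta\epsilon\ge\epsilon$. Hence
$$\langle a_u,\theta_u\rangle=\frac{S(\bar\zeta\|u\|-\zeta)}{2\sqrt{\bar\zeta}(1+\bar\zeta)}\ge\frac{S\epsilon}{6\sqrt2}\ge\frac19.$$
For the second claim, choose $v$ by (2) and put $\eta=\zeta/(2\sqrt{\bar\zeta})\le1$. Then $\eta r\chi=h\tau/2$ and $\eta h=r\zeta/(2\bar\zeta)$. It follows that
$$\langle a_u,q\rangle\le\eta\,(r\chi\|y\|+hx)\le\eta\,\langle(rv,h),q\rangle\le\max_{a\in\mathcal A_0}\langle a,q\rangle,$$
where the last step uses $0\in\mathcal A_0$. ∎

### B.2 The Second-Order Term

Assume $T\le\kappa^2d^2$. The hard context occurs with a probability $p$ chosen below, and its oracle breaks ties by a fixed order that places $a_u$ last. The only other context offers $\{0\}$. We condition on the test context being hard and multiply by $p$ at the end.

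Draw $u$ from $\mathcal N(0,I/k)$ conditioned on $\|u\|\le1$, and set $\theta_*=\theta_u$. The conditioning event has probability at least $1/2$. Since $k\epsilon^2\ge\ell/2$, the lower tail bound for a chi-squared variable gives
$$\mathbb P(\|u\|<1-\epsilon)\le2e^{-k\epsilon^2/4}\le0.1.\tag{5}$$

We analyze a *decoy run*, in which the parameter is $\theta_u$ but the hard context offers only $\mathcal A_0$. Call a query $(y,x)$ a *hit* if $\langle y,\hat u\rangle>\tau\|y\|$. By Lemma 2, the decoy run and the true run can be coupled to agree until the first hit.

**The posterior.** Let $\mathcal F_t$ be generated by the learner's random seed, all contexts, and the first $t$ rewards of the decoy run. The queries and the action of round $t+1$ are $\mathcal F_t$-measurable. Let $M_t=\mathbb E[u\mid\mathcal F_t]$.

The posterior density is $e^{-k\|u\|^2/2}$ times a log-concave function, and so is each of its exponential tilts. The inequality of Brascamp & Lieb (1976) states that such a density has covariance at most $I/k$. The Hessian of the logarithmic moment generating function is the covariance of a tilt. Therefore
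$$\mathbb E\big[e^{\langle y,u-M_t\rangle}\mid\mathcal F_t\big]\le e^{\|y\|^2/(2k)}\qquad\text{for all }y.\tag{6}$$
Let $t_0$ be the first $t\le T$ with $\|M_t\|>\epsilon$, or $T$ if there is none.

**Information per round.** The zero action gives no information. Suppose that $t\le t_0$ and $A_t=(rv,h)$. Its logit $z$ has posterior mean $\bar z\le-Sh^2+\epsilon S$. By (6), $Y=z-\bar z$ is conditionally subgaussian with variance proxy $S^2/k\le\epsilon S$.

The conditional information in $X_t$ about $u$ is at most the expected divergence from $\mathrm{Bernoulli}(\mu(z))$ to $\mathrm{Bernoulli}(\mu(\bar z))$. By Taylor's theorem, this divergence is at most $\frac12e^{\bar z+|Y|}Y^2$. Cauchy–Schwarz then bounds the information by
$$\tfrac12e^{\bar z}\sqrt{\mathbb EY^4\;\mathbb Ee^{2|Y|}}\le\tfrac12e^{\bar z}\cdot\frac{4S^2}k\cdot\sqrt2\,e^{S^2/k}\le\frac{3S^2}ke^{-Sh^2+2\epsilon S}=:\iota .$$
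Choose $p=\min\{1,\ell/(100T\iota)\}$. The chain rule gives
$$I_0:=I(u;\mathcal F_{t_0})\le pT\iota\le\ell/100.$$

**The learner fails.** We bound the probabilities of three events.

1. The variational formula for relative entropy, with (6) at $t=0$, gives $I_0\ge\frac k2\mathbb E\|M_{t_0}\|^2$. Hence $\mathbb P(\|M_{t_0}\|>\epsilon)\le2I_0/(k\epsilon^2)\le0.04$.

2. Let $H$ be the event of a hit by round $t_0+1$. If $u$ were independent of $\mathcal F_{t_0}$, Lemma 7 would bound its probability by $N(T+1)(1-\tau^2)^{(d-2)/2}=e^{-\ell}$. Data processing therefore gives $\mathbb P(H)\le(I_0+\log2)/\ell\le0.02$.

3. If $\|M_T\|\le\epsilon$, the test action is either zero or, by (6), has a logit $z$ with $\mathbb E[e^z\mid\mathcal F_T]\le e^{-Sh^2+2\epsilon S}\le0.1$. Here we used $h^2\ge1/3$. So the probability that $\|M_T\|\le\epsilon$ and the test logit is positive is at most $0.1$.

With probability at least $1/2$, none of these events occurs and neither does the event in (5). Then $t_0=T$ and the two runs agree throughout. The test action has logit at most zero, while $a_u$ has logit at least $1/9$. Since $h^2\ge\alpha-C\epsilon$ and $\ell\ge D/S^2$,
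$$\mathfrak R^*\ge\frac p2\Big(\mu(1/9)-\frac12\Big)\ge\frac1C\min\Big\{1,\frac{dD\,\kappa^{\alpha-C\epsilon}}{S^4T}\Big\}.\tag{7}$$

### B.3 The Leading Term

This is the usual hypercube argument. Let $j=\lfloor D\rfloor$ and $B=\lfloor d/j\rfloor$. Take $B$ equally likely contexts. Each offers the $2^j\le K$ actions $\{\pm j^{-1/2}\}^j$ on its own block of coordinates. Give the parameter independent uniform entries $\pm\xi$ on these blocks, where $\xi^2=Bj/(T+d^2)$. Its norm is at most one.

Flipping one sign changes the law of the data by relative entropy at most $(T/B)\xi^2/(2j)\le1/2$. By Pinsker's inequality, each sign of the test action is wrong with probability at least $1/4$. Each wrong sign costs at least $2\dot\mu(1)\xi/\sqrt j$. Thus
$$\mathfrak R^*\ge C^{-1}\sqrt{dD/(T+d^2)}.$$
Together with (7), this proves Theorem 1 for $T\le\kappa^2d^2$. For larger $T$ we have $dD\kappa/T\le\sqrt{dD/T}$, so the last display suffices. ∎

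## C Analysis of CapCover (Algorithm 1)

### C.1 Proof of Lemma 3

The function $R$ is positive. It is also $1$-Lipschitz in angular distance, by inclusion of caps. By (3) and Fubini's theorem,
$$\int Z\,d\sigma=\frac1{\sigma(\mathcal Y)}\int_{\mathcal Y}\int\frac{\mathbf 1\{\angle(u,q)\le R(q)\}}{F(R(q))}\,d\sigma(q)\,d\sigma(u).$$
We show that the inner integral is at least $1/2$ for every $u$. Write $q_\varphi=u\cos\varphi+v\sin\varphi$, where $v\perp u$ is a uniform unit vector and $\varphi$ is independent with distribution function $F$.

Fix $v$. Since $R(q_0)>0$ and $R(q_\pi)\le\pi$, there is a $\varphi_0>0$ with $R(q_{\varphi_0})=\varphi_0$. For $\varphi\le\varphi_0$, the Lipschitz property gives
$$\varphi\le R(q_\varphi)\le2\varphi_0-\varphi.$$
The density of $F$ is proportional to $\sin^{d-2}\varphi$ on $[0,\pi]$ and is log-concave. Hence $F$, extended by one beyond $\pi$, is log-concave, and $F(\varphi)F(2\varphi_0-\varphi)\le F(\varphi_0)^2$. The integral over $\varphi$ is therefore at least
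$$\int_0^{\varphi_0}\frac{dF(\varphi)}{F(2\varphi_0-\varphi)}\ge\int_0^{\varphi_0}\frac{F(\varphi)\,dF(\varphi)}{F(\varphi_0)^2}=\frac12.\qquad∎$$

### C.2 Proof of Lemma 4

**Constants.** Since $N\le K$, we have $c_0\le1-1/d$. Lemma 6 gives $x_0\le(1+C\epsilon)\omega(K)$ and $y_0\ge\omega(N)-C\epsilon\omega(K)$. Concavity of $f$ and $N\ge d^5$ give $y_0\ge\omega(N)/6\ge1/d$. The bounds on $c$ follow. We also have $8d\le n\le8N/d^3$.

**The two calls.** For all $x$ and $q$,
$$\max\{\langle x,q^+\rangle,\langle x,q^0\rangle\}=\langle x^+,q^+\rangle=\max\{\langle x^+,q\rangle,\langle x^0,q\rangle\}.\tag{8}$$
So the action $b$ in step 3 maximizes $\langle a,m\rangle+\lambda\langle(Pa)^+,q^+\rangle$ over $\mathcal A$.

**Each trial is accepted with probability at least $1/2$.** Condition on the earlier trials and write $w(x)=(1-x^2)^{(d-1)/2}$. Lemma 3 gives $\int_{Z\ge1/4}Z\,d\sigma\ge1/4$, so the density of $q$ is at most $4Z(q)$.

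On the support of this density, $F(R(q))\le4/n<1/2$. Lemma 7 then gives $w(\cos R(q))\le8d/n=w(y_0)$, and hence
$$\cos R(q)\ge y_0.\tag{9}$$

Fix a unit vector $u$ and put $x=\langle u,q\rangle$. Say that $u$ *blocks* $q$ if $c_0x>\cos R(q)$. In that case $x>x_0$ by (9), which is impossible if $K=\infty$. By Lemma 7, blocking also implies
$$4Z(q)\le\frac{8d}{n\,w(c_0x)}=\frac{w(y_0)}{w(c_0x)}.$$
Under $\sigma$, the density of $x$ is at most $d(1-x^2)^{(d-3)/2}$. For finite $K$, therefore,
$$\mathbb P(u\text{ blocks }q)\le d\,w(y_0)\int_{x_0}^1\Big(\frac{1-x^2}{1-c_0^2x^2}\Big)^{(d-3)/2}\frac{dx}{1-c_0^2x^2}\le d^2(1-x_0^2)^{(d-3)/2}=\frac1{4K}.$$
Here we used that the ratio in parentheses decreases in $x$, that $c_0x_0=y_0$, and that $1-c_0^2x^2\ge1/d$.

Suppose the trial is rejected. By (8) and $\|(Pb)^0\|\le U(b)$, the direction of $(Pb)^+$ or of $(Pb)^0$ blocks $q$. As $b$ ranges over $\mathcal A$, there are at most $2K$ such directions, and they are fixed before the trials begin. A union bound proves the claim.

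**The accepted caps nearly cover the sphere.** By the Azuma–Hoeffding inequality, at least $N/8$ trials are accepted, except with probability $e^{-N/20}$. Each acceptance multiplies $\sigma(\mathcal Y)$ by $1-1/n$. At the end,
$$\sigma(\mathcal Y)\le e^{-N/(8n)}\le e^{-d^3/64}<(3d^2)^{-d}.$$
The sphere has a $d^{-2}$-net of size at most $(3d^2)^d$. So every Euclidean ball of radius $d^{-2}$ centered on the sphere has measure at least $(3d^2)^{-d}$, and must meet an accepted cap. Since $d^{-2}\le y_0/d$, (9) shows that every unit vector $u$ has an accepted trial with
$$\langle u,q\rangle\ge\cos R(q)-y_0/d\ge1/\lambda.$$

For $a\in\mathcal A$, apply this to the direction of $(Pa)^+$, or to any direction if that vector is zero. With $b$ the answer in that trial, (8) and the acceptance rule give
$$\langle a,m\rangle+U(a)\le\langle a,m\rangle+\lambda\langle(Pa)^+,q^+\rangle\le\langle b,m\rangle+\lambda\langle(Pb)^+,q^+\rangle\le\langle b,m\rangle+U(b)/c.$$
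Step 5 now yields (4). ∎

## D Regret Analysis of MinNormLog (Theorem 2)

### D.1 Confidence Set

*Proof of Lemma 1.* Define
$$J(x,z)=\frac{\psi(x)+\psi(z)}2-\psi\Big(\frac{x+z}2\Big)=\frac12\int_{\min(x,z)}^{\max(x,z)}\dot\mu(y)\,\mathrm{dist}(y,\{x,z\})\,dy.$$
Restrict the integral to a subinterval of length $\min\{1,|x-z|\}$ that contains the maximizer of $\dot\mu$. This gives
$$J(x,z)\ge V(x,z)\min\{1,(x-z)^2\}/(8e).\tag{10}$$

For fixed $\theta$, the exponentials of both
$$\mathcal L_t(\theta_*)-\mathcal L_t(\theta)\qquad\text{and}\qquad\tfrac12\big(\mathcal L_t(\theta_*)-\mathcal L_t(\theta)\big)+\sum_{i<t}J(\langle A_i,\theta\rangle,z_i)$$
are martingales with mean one. Apply Ville's inequality over a $1/T$-net of $\mathbb B_d(S)$ of size at most $(3ST)^d$. With probability at least $1-1/T$, both expressions stay below $\beta-1$ on the net. Both are $T$-Lipschitz in $\theta$, so they stay below $\beta$ on the whole ball.

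The first bound gives $\theta_*\in\mathcal W_t$. For $\theta\in\mathcal W_t$, the second gives $\sum_{i<t}J(\langle A_i,\theta\rangle,z_i)\le2\beta$. Now use (10) and $16e<44$. ∎

From here on we work on this event. The minimum-norm property gives, for every $\theta\in\mathcal W_t$,
$$\langle\theta-m_t,m_t\rangle\ge0,\qquad\|\theta-m_t\|^2\le\|\theta\|^2-\|m_t\|^2.\tag{11}$$
Since $|\langle A_i,\theta_*-m_t\rangle|\le2S$, inequality (1) gives $\sum_{i<t}\dot\mu(\langle A_i,m_t\rangle)\langle A_i,\theta_*-m_t\rangle^2\le\gamma$. Combined with (11), this shows that
$$\theta_*-m_t\in\mathcal E_t.\tag{12}$$

### D.2 Two Bounds on the Regret of One Round

*Proof of Lemma 5.* Write $v\in\mathcal E_t$ as $xm_t+y$ with $x\ge0$ and $y\perp m_t$. Since $G_t\succeq I$, we have $\|y\|^2+\|m_t\|^2\le S^2+1$. Hence
$$\langle b,v\rangle\le\langle b,y\rangle=\langle b,m_t\rangle+\langle b,y-m_t\rangle\le\langle b,m_t\rangle+S+1.\qquad∎$$

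Let $z_t^*$ be the optimal logit in round $t$. Put $\hat z_t=\langle A_t,m_t\rangle$, $\Delta_t=\mu(z_t^*)-\mu(z_t)$ and $V_t=V(\hat z_t,z_t)$. Call the round *good* if (4) holds. In a good round, (12) gives
$$z_t^*\le\hat z_t+U_t(A_t)/c.\tag{13}$$
Both $U_t(A_t)$ and $|\hat z_t-z_t|$ are at most $2S(A_t^\top G_t^{-1}A_t)^{1/2}$. Our first bound is therefore
$$z_t^*-z_t\le W_t:=\frac{4S}c\,(A_t^\top G_t^{-1}A_t)^{1/2}.\tag{14}$$
Our second bound, also for good rounds, is
$$\Delta_t\le11\,\kappa^{1/(1+c)}\,V_t.\tag{15}$$

To prove it, suppose first that $\hat z_t\le0$. Lemma 5 and (13) give $(1+c)\hat z_t\ge cz_t^*-S-1$. Thus $\hat z_t\ge\min\{z_t^*,0\}-(S+1)/(1+c)$, and
$$\Delta_t\le e^{\min\{z_t^*,0\}}\le e^{(S+1)/(1+c)}e^{\hat z_t}\le4e\,\kappa^{1/(1+c)}\dot\mu(\hat z_t).$$
Now suppose that $\hat z_t>0$. If $z_t\ge0$, then $\Delta_t\le1-\mu(z_t)\le2\dot\mu(z_t)$. If $z_t<0$, then $V_t=1/4$. In each case (15) holds.

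### D.3 Proof of the Regret Bound

Let $G_t^*=I+\gamma^{-1}\sum_{i<t}\dot\mu(z_i)A_iA_i^\top$. Terms with $|\langle A_i,m_t-\theta_*\rangle|\le1$ have $\dot\mu(z_i)\le e\,\dot\mu(\langle A_i,m_t\rangle)$. By (1), the weights $\dot\mu(z_i)$ of the other terms sum to at most $44\beta\le\gamma$. Hence $G_t^*\preceq2I+e(G_t-I)\preceq eG_t$.

Lemma 9, applied to the vectors $\sqrt{\dot\mu(z_t)/\gamma}\,A_t$, now gives
$$\sum_{t\le T}\dot\mu(z_t)W_t^2\le\Gamma:=CS^4d^2L^2/c^2.\tag{16}$$
We split the good rounds into three classes.

1. **Rounds with $W_t\le1$.** By (14), $\Delta_t\le e\,\dot\mu(z_t)W_t$. By Cauchy–Schwarz and (16), these rounds contribute at most $e\sqrt{T\Gamma}$.

2. **Rounds with $W_t>1$ and $|\hat z_t-z_t|\le2$.** Here $V_t\le e^2\dot\mu(z_t)W_t^2$, so these $V_t$ sum to at most $e^2\Gamma$.

3. **Rounds with $W_t>1$ and $|\hat z_t-z_t|>2$.** Group them by $\lfloor\|m_t\|^2\rfloor$, which gives at most $S^2+1$ groups. Let $t'$ be the last round of a group and $t<t'$ another. Since $m_{t'}\in\mathcal W_t$, (11) gives $\|m_{t'}-m_t\|\le1$. Therefore $|\langle A_t,m_{t'}\rangle-z_t|>1$ and $V_t\le e\,V(\langle A_t,m_{t'}\rangle,z_t)$. By (1) at time $t'$ with $\theta=m_{t'}$, the $V_t$ of the group sum to at most $44e\beta+1$. The sum over all groups is at most $C\Gamma$.

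Applying (15) to the last two classes, the good rounds have total regret at most $C(\sqrt{T\Gamma}+\kappa^{1/(1+c)}\Gamma)$. Each round fails to be good with probability at most $e^{-N/20}\le1/T$. The event of Lemma 1 fails with probability at most $1/T$. These failures add at most $2$ to the expected total regret.

The triple $(m_t,P_t,e_t)$ is determined before $s_t$ is drawn, and the test context has the same distribution as $s_t$. So the expected simple regret equals $T^{-1}\sum_t\mathbb E\Delta_t$. Lemma 4 gives $1/c\le10/c_*$ and $1/(1+c)\le\alpha+C\epsilon$, which completes the proof. ∎

## E Technical Lemmas

The function $f$ is increasing and concave, and $0.9\sqrt{\min\{1,x\}}\le f(x)\le\sqrt{2x}$. In particular,
$$\epsilon\,\omega(K)\ge0.9\sqrt{\ell/d}.\tag{17}$$

**Lemma 6.** *Let Assumption 1 hold. If $1\le M\le K$, $|z|\le4\ell$, $\log M+z\ge0$ and $j\in\{1,2,3\}$, then*
$$\Big|f\Big(\frac{\log M+z}{d-j}\Big)-\omega(M)\Big|\le C\epsilon\,\omega(K).$$

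*Proof.* The case $M=\infty$ is trivial. Otherwise, by subadditivity of $f$, removing $z$ changes the value by at most $\sqrt{8\ell/(d-j)}$. By concavity, replacing $d-j$ by $d$ then changes it by at most $j/(d-j)$. Now use (17). ∎

**Lemma 7.** *For $k\ge3$, $x\in[0,1]$ and $q$ uniform on $\mathbb S^{k-1}$,*
$$\frac{(1-x^2)^{(k-1)/2}}{2k}\le\mathbb P(q_1\ge x)\le(1-x^2)^{(k-1)/2}.$$

*Proof.* Let $v_k$ be the volume of $\mathbb B_k(1)$. The area of the cap is at least that of its base, $v_{k-1}(1-x^2)^{(k-1)/2}$. The sphere has area $kv_k\le2kv_{k-1}$, which gives the lower bound.

The density of $q_1$ is proportional to $(1-y^2)^{(k-3)/2}$. Substituting $y^2=x^2+(1-x^2)z^2$ gives
$$\int_x^1(1-y^2)^{(k-3)/2}dy\le(1-x^2)^{(k-1)/2}\int_0^1(1-z^2)^{(k-3)/2}dz,$$
which gives the upper bound. ∎

**Lemma 8.** *Under Assumption 1, there is a finite set $\mathcal V$ with $|\mathcal V|\le K-2$ that satisfies (2).*

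*Proof.* For $K=\infty$, take an $\epsilon$-net. Otherwise let $x=f(\log(K/d^4)/(d-2))$ and draw $K-2$ uniform points of $\mathbb S^{d-2}$. By Lemma 7, a fixed unit vector has inner product below $x$ with all of them with probability at most $e^{-d^3/4}$. A union bound over a $1/d$-net of size at most $(3d)^d$ shows that some outcome satisfies (2) with $x-1/d$ in place of $\chi$. Lemma 6 and (17) give $x-1/d\ge(1-C\epsilon)\omega(K)$. ∎

**Lemma 9** (Elliptical potential lemma; Abbasi-Yadkori et al., 2011). *If $x_1,\dots,x_T\in\mathbb B_d(1)$ and $H_t=I+\sum_{i<t}x_ix_i^\top$, then $\sum_{t\le T}x_t^\top H_t^{-1}x_t\le2d\log(1+T)$.*
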